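# Reading Compounded Moves off the Nodes of a Path: A Short Proof of the Improvement Graph Correspondence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergun, Orlin, and Steele-Feldman showed that, for a symmetric traveling salesman tour with its first city held fixed, sets of independent 2-opt moves correspond one to one, and with equal costs, to the source-to-sink paths of an acyclic improvement graph. This paper gives a short proof that uses no lemma and no induction. A path and its set of moves are both described by one set of positions: those that the path visits and the moves do not cover. Cutting the old and the new tour at these positions gives the cost. When each arc is priced at the change caused by its move alone, the argument also covers asymmetric distances and arbitrary rearrangements of intervals. We derive the corresponding results for weakly independent moves, with turn penalties, and for the total distance of single tour ordered vehicle routings, without a guarantee of feasibility.

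(Very large scale neighborhood search; Traveling salesman problem; Improvement graph)

## 1 Introduction

This paper concerns the theorem on which the search of compounded independent moves (CIM) neighborhoods rests. A *move* rearranges a stretch of a tour. Two moves are *independent* when their stretches are separated by at least one city. Performing several independent moves at once gives a neighborhood of exponential size, whose best member can nevertheless be found quickly. Ergun, Orlin, and Steele-Feldman [6, Theorem 3] explain this for 2-opt moves in the symmetric traveling salesman problem (TSP): the sets of independent moves correspond to the paths through an auxiliary graph, and the correspondence preserves costs.

We reprove that theorem in full, for the same graph and the same arc costs. The theorem is elementary and its earlier proof is not long, so the gain is modest. It consists in removing the two propositions on which that proof depends. In particular, the additivity of the costs of independent moves becomes a consequence of the theorem instead of an input to it. The whole proof is in Section 2.1. Sections 2.2, 2.3, and 3 treat the companion results of [6] for other moves, weak independence, and vehicle routing. We claim no new algorithm. For background on very large scale neighborhoods, see [1].

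## 2 Paths and CIM Neighborhoods for the Traveling Salesman Problem

The search of independent moves by dynamic programming, known as dynasearch, is due to Potts and van de Velde [8]; see also Congram et al. [4]. (Our account of [8] follows [6].) Ergun and Orlin [5] and Bompadre and Orlin [3] give general frameworks for neighborhoods searchable by dynamic programming, and Pacheco et al. [7] treat nested 2-opt moves.

The closest earlier argument is that of [6]. It turns a path into moves by deleting arcs, and moves into a path by filling in arcs. It then appeals to Propositions 1 and 2 of that paper, which are stated there without proof. To complete this route, one must show that independence of consecutive moves implies pairwise independence, that performing a move leaves the costs of the others unchanged, and that the two constructions are inverse. Adding up the costs then takes an induction over the moves.

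We work with the nodes of the path instead of its arcs, and we compare the two tours directly, without passing through intermediate tours. The ingredients are familiar. That an arc jumps over the cities of its move is built into the graph of [6]. Encoding a division of an interval by its cut points is the standard bijection between compositions and subsets [9, Section 1.2]. Beasley [2] uses paths in an acyclic graph in this way to split a giant tour into routes. Our contribution is only the observation that cutting at the nodes proves both halves of the theorem.

### 2.1 The Compounded Independent 2-opt Neighborhood

Let $T=(t_1,\dots,t_n,t_{n+1})$ be a tour, with $t_{n+1}=t_1$. Let $d$ be a symmetric distance function, and write $f(i,j)=d(t_i,t_j)$ and $cost(T)=\sum_{i=1}^n f(i,i+1)$. We call the indices $1,\dots,n+1$ *positions*.

For $2\le a<b\le n$, *2-opt-move*$(a,b)$ reverses the order of the cities in the interval of positions $[a,b]$. As in the graph of [6], the first city stays in place, and the reversal of $[2,n]$ counts as a move. We identify a 2-opt move with its interval.

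Moves $[a,b]$ and $[a',b']$ are *independent* if $b+1<a'$ or $b'+1<a$, that is, if the intervals neither overlap nor abut. A set $S$ of moves, possibly empty, is independent if its members are pairwise independent. We let $T^S$ be the tour in which every interval of $S$ is reversed. Since the intervals are disjoint, the order of the reversals is immaterial. The *cost* of $S$ is $cost(T^S)-cost(T)$.

The *improvement graph* $G$ has node set $V=\{1,\dots,n+1\}$ and an arc $(i,j)$ whenever $i<j$ and $j\ne i+2$. The *unit arcs* $(i,i+1)$ have cost $0$. Every other arc has cost

$$c(i,j)=f(i,j-1)+f(i+1,j)-f(i,i+1)-f(j-1,j).$$

We write $c(P)$ for the sum of the arc costs on a path $P$.

**Theorem 1** ([6, Theorem 3]) *For symmetric distances, the paths from $1$ to $n+1$ in $G$ are in one-to-one correspondence with the independent sets of 2-opt moves. If $P$ corresponds to $S$, then $c(P)=cost(T^S)-cost(T)$.*

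**Proof** By a *gap* of a set $X\subseteq V$ we mean a maximal nonempty interval of $V\setminus X$. Consider the sets $X$ that contain $1$ and $n+1$ and have no gap of size one. These are exactly the node sets of the paths from $1$ to $n+1$, since the only forward arcs missing from $G$ are those that skip one node. A path is determined by its node set, since all arcs go forward. Intervals that neither overlap nor abut are the gaps of the set they leave uncovered, and the gaps of a set never overlap or abut. So the same sets $X$ also describe, once each, the independent sets of moves. This is the correspondence: *$P$ visits $X$, and $S$ reverses the gaps of $X$.*

Now cut $T$ and $T^S$ at the positions in $X$. Each tour falls into one piece for each arc $(i,j)$ of $P$, namely

$$t_i,\;t_{i+1},\dots,t_{j-1},\;t_j\quad\text{in }T,\qquad\qquad t_i,\;t_{j-1},\dots,t_{i+1},\;t_j\quad\text{in }T^S.$$

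The length of the second piece minus that of the first is $c(i,j)$. Indeed, for a unit arc both pieces are the edge $t_it_j$, and otherwise, by symmetry, only the first and last edges contribute to the difference. Summing over the arcs of $P$ gives $cost(T^S)-cost(T)=c(P)$. •

For example, let $n=9$ and $X=\{1,4,5,9,10\}$. The path is $1-4-5-9-10$, the moves are $[2,3]$ and $[6,8]$, and the new tour is

$$(\mathbf{t_1},t_3,t_2,\mathbf{t_4},\mathbf{t_5},t_8,t_7,t_6,\mathbf{t_9},\mathbf{t_1}),$$

with the cut points in bold.

The additivity asserted in Propositions 1 and 2 of [6] now follows, as do the known facts about searching the neighborhood [6, 8].

**Corollary 2** *For symmetric distances, the cost of an independent set of 2-opt moves is the sum of the costs of its members, each applied alone to $T$. An independent set of negative cost exists if and only if some single move has negative cost. A cheapest independent set can be found in $O(n^2)$ time, given constant-time access to the distances.*

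**Proof** Theorem 1 applied to the single move $[a,b]$ shows that its cost is $c(a-1,b+1)$. Applied to $S$, it then gives the first claim, and the second follows from the first. For the third, compute a shortest path by setting $F(1)=0$ and $F(j)=\min_{(i,j)}\{F(i)+c(i,j)\}$ for $j=2,\dots,n+1$. Each of the $O(n^2)$ arcs is examined once. •

### 2.2 Compounded Independent Swaps, Insertions, and Other Moves

Reversal and symmetry entered the proof only through the formula for $c(i,j)$. We therefore allow any distance function $d$ and any sequence $W=(w_1,\dots,w_N)$ of cities, with $cost(W)=\sum_{p=1}^{N-1}d(w_p,w_{p+1})$.

A *move* is now an interval $[a,b]$ with $2\le a<b\le N-1$, together with a permutation of its positions. A swap exchanges the first and last entries of the interval. An insertion carries the first entry to the end, and a reverse-insertion carries the last entry to the front. Independence and $W^S$ are defined as before.

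For a family $M$ of moves, the graph $G(W,M)$ has nodes $1,\dots,N$, unit arcs of cost $0$, and one arc $(a-1,b+1)$ for each move of $M$ on $[a,b]$. This arc costs the change in $cost(W)$ caused by that move alone. Parallel arcs are kept distinct.

**Theorem 3** *For any distances and any family $M$, the paths from $1$ to $N$ in $G(W,M)$ are in one-to-one correspondence with the independent subsets of $M$. If $P$ corresponds to $S$, then $c(P)=cost(W^S)-cost(W)$.*

**Proof** A path and an independent set both amount to a set $X$ of positions containing $1$ and $N$, together with a choice of a move of $M$ on each gap of $X$. Cut $W$ and $W^S$ at $X$. The piece belonging to a unit arc is unchanged. The piece belonging to any other arc is altered only by the move of that arc, and this move alters no edge outside the piece. So the length of each piece changes by the cost of its arc, and we sum over the pieces. •

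Taking $W=T$ gives the swap, insertion, and mixed neighborhoods of [6, Section 2.2]. Keeping only the cheapest of any parallel arcs does not change the cost of a shortest path. The closed formulas for swaps in [6] presuppose that the two cities are not adjacent; our definition of the arc cost covers the adjacent case as well.

### 2.3 Compounded Weakly Independent Moves

Let $M$ be a family of moves on the tour $T$, in the sense of Section 2.2. Moves are *weakly independent* if their intervals are disjoint. Two such intervals may abut, and the edge between them then needs a correction.

The graph $H$ has nodes $1,\dots,n+1$, all the unit arcs at cost $0$, and one arc $(a,b+1)$ for each move of $M$ on $[a,b]$. This arc costs the change caused by that move alone. Thus an arc $(i,j)$ stands for the block of positions $[i,j-1]$, and a unit arc leaves its block unchanged.

Consider consecutive arcs $e=(i,j)$ and $e'=(j,k)$. After their moves are performed, let $x$ be the last city in the block of $e$ and $y$ the first city in the block of $e'$. The *turn penalty* is

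$$g(e,e')=d(x,y)-d(x,t_j)-d(t_{j-1},y)+d(t_{j-1},t_j).$$

It vanishes if either arc is a unit arc. For each of the four types of move above, it specializes to the penalty listed in [6, Section 2.3].

**Theorem 4** (cf. [6, Theorem 5]) *The paths from $1$ to $n+1$ in $H$ are in one-to-one correspondence with the weakly independent subsets of $M$. If $P$ corresponds to $S$, then $cost(T^S)-cost(T)$ equals $c(P)$ plus the turn penalties along $P$.*

**Proof** Both objects amount to a partition of $[1,n]$ into intervals, with a move of $M$ chosen on each interval of size at least two. We compare costs one pair of consecutive positions at a time.

An edge inside a block, or the closing edge from position $n$ to position $n+1$, is affected by at most one move. So $c(P)$ records its change correctly.

The edge between the blocks of $e=(i,j)$ and $e'=(j,k)$ changes by $d(x,y)-d(t_{j-1},t_j)$. For this edge, $c(P)$ records $d(x,t_j)+d(t_{j-1},y)-2d(t_{j-1},t_j)$. The first quantity minus the second is $g(e,e')$. •

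## 3 The Vehicle Routing Problem

A *routing* $T=(T_1,\dots,T_m)$ consists of $m$ subtours from a common depot that together visit each customer once. We let $d(T)$ be its total distance, an empty subtour having length $0$. Using copies $0_1,\dots,0_{m+1}$ of the depot, write the routing as one sequence

$$W=(0_1,\ \text{customers of }T_1,\ 0_2,\ \dots,\ 0_m,\ \text{customers of }T_m,\ 0_{m+1}).$$

Then $cost(W)=d(T)$. We order the entries as they occur in $W$, which for customers is the *single tour ordering* of [6]. We let $pred$ and $suc$ denote the neighboring entries in $W$.

For customers $i<j$ there are three moves: exchange $i$ and $j$, put $i$ directly after $j$, or put $j$ directly before $i$. Each permutes the interval of $W$ from $i$ to $j$ and keeps the depot copies in the same relative order. Moves on the pairs $(i,j)$ and $(k,l)$ are independent if $suc(j)<k$ or $suc(l)<i$. This is the independence of Section 2.2, so an independent set of moves turns $W$ into the sequence of another routing.

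The nodes of the *ST-improvement graph* are the entries of $W$ and a source $s$. Its arcs are:

- the unit arcs $(pred(v),v)$, of cost $0$;
- for customers $i<j$, an arc $(pred(i),suc(j))$ representing a cheapest of the three moves, whose cost is the change in total distance caused by that move alone;
- null arcs $(s,v)$ and $(v,0_{m+1})$, of cost $0$, for each entry $v\ne 0_{m+1}$.

**Theorem 5** (cf. [6, Theorem 7]) *Every path $P$ from $s$ to $0_{m+1}$ in the ST-improvement graph represents an independent set of moves. The resulting routing $T'$, which may violate capacity or distance constraints, satisfies $d(T')-d(T)=c(P)$.*

**Proof** Replace the first arc $(s,v)$ of $P$ by the unit arcs from $0_1$ to $v$. If the last arc is a null arc $(u,0_{m+1})$, replace it by the unit arcs from $u$ to $0_{m+1}$. Neither the cost nor the moves change. The result is a path from the first to the last node of $G(W,M)$, where $M$ is the family of moves represented by the arcs, and Theorem 3 applies. •

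## 4 Summary

A path in the improvement graph and an independent set of 2-opt moves are two readings of one set of positions. The path visits these positions, and the moves reverse the gaps between them. Cutting the old and the new tour there shows that the costs agree, and additivity follows as a corollary. The same cut handles arbitrary interval moves and the total distance of single tour ordered routings. A correction on the edges between blocks extends it to weakly independent moves.

## References

[1] R.K. Ahuja, Ö. Ergun, J.B. Orlin, and A.P. Punnen, A survey of very large-scale neighborhood search techniques, *Discrete Applied Mathematics* 123 (2002) 75-102.

[2] J.E. Beasley, Route first-cluster second methods for vehicle routing, *Omega* 11 (1983) 403-408.

[3] A. Bompadre and J.B. Orlin, Using grammars to generate very large scale neighborhoods for the traveling salesman problem and other sequencing problems, *Integer Programming and Combinatorial Optimization*, (Springer, Berlin, 2005) 437-451.

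[4] R.K. Congram, C.N. Potts, and S.L. van de Velde, An iterated dynasearch algorithm for the single-machine total weighted tardiness scheduling problem, *INFORMS Journal on Computing* 14 (2002) 52-67.

[5] Ö. Ergun and J.B. Orlin, Dynamic programming methodologies in very large scale neighborhood search applied to the traveling salesman problem, MIT Sloan School of Management Working Paper 4463-03, 2004.

[6] Ö. Ergun, J.B. Orlin, and A. Steele-Feldman, Creating very large scale neighborhoods out of smaller ones by compounding moves: a study on the vehicle routing problem, Working Paper. Section and theorem numbers refer to this version. A later version appeared in *Journal of Heuristics* 12 (2006) 115-140.

[7] T. Pacheco, R. Martinelli, A. Subramanian, T.A.M. Toffolo, and T. Vidal, Exponential-size neighborhoods for the pickup-and-delivery traveling salesman problem, arXiv:2107.05189, 2021.

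[8] C.N. Potts and S.L. van de Velde, Dynasearch - Iterative local improvement by dynamic programming: Part I, The traveling salesman problem, Technical Report, University of Twente, 1995.

[9] R.P. Stanley, *Enumerative Combinatorics*, Volume 1, second edition, (Cambridge University Press, Cambridge, 2012).
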